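# Unsupervised Imitation Learning without a Model of the System

Claude

*Autonomous unpublished manuscript*

We show that a feedback policy can be recovered from the noisy outputs of a system when the inputs, the dynamics and the noise distributions are all unknown. The plant and the policy are nonlinear and nonparametric, there is a single deterministic teacher, and no excitation is applied. Without measurement noise, only the sum of plant and policy is visible. We prove that bounded measurement noise with a smooth, strongly convex support separates them: the law of three consecutive outputs determines each of them up to an additive constant, as well as both noise distributions. When the plant is smooth on the scale of the measurement noise, we also prove that this inverse problem is Hölder stable. Polynomially many unlabelled demonstrations and a single labelled input then suffice to match the performance of the teacher. Counterexamples show that identifiability can fail for Gaussian noise, for discrete noise, and for noise that is uniform on a triangle.

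## 1 Introduction

Recordings of controlled systems are plentiful, but they rarely contain the inputs. Curi et al. [2018] proposed to learn a policy from such recordings by estimating the inputs and then applying behavioural cloning. In their setting, the teacher reacts to a noisy measurement of the state, the learner sees the same measurement, and the noise is bounded but otherwise unknown.

Their method needs a model of the system, and any error in the model is absorbed into the estimated input. The later version of their paper calls the problem ill-posed when both the system and the inputs are unknown. This is a serious restriction, since a model is usually fitted to the very input-output data that the learner lacks.

The obstacle appears fundamental. If a teacher applies the policy $f$ to the plant $g$, the noise-free state follows $x_{t+1}=g(x_t)+f(x_t)$. Any function can be moved from $g$ to $f$ without changing a single trajectory.

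In this paper, we show that measurement noise removes this ambiguity. The plant acts on the state, whereas the policy acts on the measurement. Their arguments differ by a noise term that is never observed and whose law is unknown. Nevertheless, this difference suffices to recover both functions.

### Related Work

**Input Estimation and Closed-Loop Identification:** The estimators of Gillijns and De Moor [2007] and Curi et al. [2018] take the dynamics as given. Classical closed-loop identification uses recorded inputs [Anderson and Gevers, 1982]. Geadah et al. [2025] study linear quadratic regulators from outputs alone, with a controller that sees the exact state. They find that the infinite-horizon problem is not identifiable.

**Imitation Learning:** Torabi et al. [2018] learn an inverse model by interacting with the system. Latent action methods infer actions from recordings [Edwards et al., 2019, Schmidt and Jiang, 2024]. The closest identifiability results concern finite action sets. Lachapelle [2025] treats deterministic transitions and lists deterministic teachers as a source of failure. Schur [2026] shows that one teacher is insufficient in general and uses several diverse teachers. We treat one deterministic teacher with continuous actions, using additive inputs and a noisy sensor instead.

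**Measurement Error:** Reiersøl [1950] showed that non-Gaussianity identifies linear errors-in-variables models, and Schennach and Hu [2013] treat nonlinear regression. In both, the mismeasured variable has no effect of its own on the outcome. Here that effect is the unknown policy. Hu and Shum [2012] identify general dynamic models by assuming that certain conditional expectation operators are injective. We borrow the use of past outputs as instruments, but assume no such injectivity. Our use of extreme outputs is a form of identification at infinity [Chamberlain, 1986].

**Our Contribution:** We prove that a nonlinear plant and a nonlinear policy are separately identifiable from outputs alone (Theorem 1). We then prove a stability estimate (Theorem 2), which gives polynomial sample complexity (Corollary 3). To our knowledge, no earlier published work gives either guarantee.

## 2 Background, Assumptions, and Problem Statement

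**Notation:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\mathbb B(x,r)$ for a closed ball, and $d_H$ for the Hausdorff distance. Sums of sets are Minkowski sums. The oscillation of a map on a set is the diameter of its image.

**Dynamical System.** For a horizon $T\ge2$, the state, input and output evolve in $\mathbb R^d$ as

$$x_{t+1}=g(x_t)+u_t+\epsilon_t,\qquad y_t=x_t+\nu_t,\qquad u_t=f(y_t).\tag{1}$$

A *model* consists of $g$, $f$ and the laws of $x_0$, $\epsilon_t$ and $\nu_t$. We denote the supports of $x_t$, $\epsilon_t$, $\nu_t$ and $y_{0:T}$ by $X_t$, $\mathcal E$, $\mathcal V$ and $\mathcal T$. The teacher acts at the states $X=\bigcup_{t<T}X_t$ and the outputs $Y=X+\mathcal V$. Primes refer to a second model.

**Problem Statement:** Given independent copies of $y_{0:T}$, the goal is to recover $f$ on $Y$. The pairs $(g,f)$ and $(g+k,f-k)$ produce the same outputs for every constant $k$. Recovery up to a constant is therefore the best possible outcome, and one labelled pair $(y^\circ,f(y^\circ))$ with $y^\circ\in Y$ fixes this constant.

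### Assumptions

Fix $R\ge1$ and $b\in[1/R,R]$. Throughout, $C$ and $c$ denote positive constants that depend only on $R$, $d$ and $T$.

**Assumption 1.** The maps $f$ and $g$ are $R$-Lipschitz, and $|f(0)|,|g(0)|\le R$.

**Assumption 2.** There is an unknown matrix $J$ with $\|J\|\le1$ such that $Jw\cdot(g(x+w)-g(x))\ge|w|^2/R$ for all $x,w$.

**Assumption 3.** The variables $x_0,\epsilon_t,\nu_t$ are independent and lie in $\mathbb B(0,R)$. Each noise sequence is identically distributed with mean zero. The sets $X_0$ and $\mathcal E$ are connected, and $X_0$ has diameter at least $1/R$.

**Assumption 4.** The set $\mathcal V$ is convex and *round*: for each unit vector $n$ there is a point $v(n)$ with

$$\mathbb B(v(n)-n/R,\,1/R)\subset\mathcal V\subset\mathbb B(v(n)-bn,\,b).$$

The last two assumptions are needed only for the quantitative results.

**Assumption 5.** The map $g$ is differentiable, and $\|Dg(x)^{-1}\|\operatorname{Lip}(Dg)\le1/(4b)$ for all $x$.

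**Assumption 6.** For some $\alpha\ge1$, each of the three laws gives mass at least $(r/R)^\alpha$ to every ball of radius $r\le1$ centred in its support.

**Remark 1.** Assumption 2 holds, for large enough $R$, for every invertible linear plant. It also holds for every Euler step $g(x)=x+\tau F(x)$ with $\tau\operatorname{Lip}(F)<1$. Assumption 4 covers intervals, balls and ellipsoids, and the shape of $\mathcal V$ is unknown. Assumption 5 always holds for invertible linear plants, and holds for smooth plants when the measurement noise is small enough. It is the type of condition under which Polyak [2001] showed that the image of a small ball is convex. We assume no stability, no densities and no optimality of the teacher. The process noise may be zero.

## 3 Model-Free Unsupervised Imitation Learning Algorithm

The algorithm looks for a model whose set of possible trajectories resembles the set of recorded ones.

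**Algorithm 1: Imitation by Support Matching**

| Line | |
|---|---|
| 1 | $\mathcal D\leftarrow\{y^1_{0:T},\dots,y^N_{0:T}\}\subset\mathbb R^{d(T+1)}$ |
| 2 | Among models satisfying Assumptions 1–5, choose one that minimizes $d_H(\mathcal T',\mathcal D)$ to within $1/N$ |
| 3 | $\Pi(\cdot)\leftarrow f'(\cdot)-f'(y^\circ)+f(y^\circ)$ |

Line 3 is the only use of a label. We analyze the statistical performance of this algorithm and make no claim that line 2 can be computed efficiently.

## 4 Separating the Policy from the Plant

### 4.1 Envelopes of the next output

We first describe the mechanism informally. As in set-membership filtering [Schweppe, 1968], the output $y_{t-1}$ confines $x_t$ to a set $K$. Fix a direction $\phi$. Given also $y_t=y$, the largest possible value of $\phi\cdot y_{t+1}$ is

$$H_K(y)=\phi\cdot f(y)+m_K(y)+\text{const},\qquad m_K(y)=\max_{x\in K\cap(y-\mathcal V)}\phi\cdot g(x).$$

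The envelope $H_K$ is observable, but its two terms are not. Suppose that $\nabla m_K(y)\ne0$, and let $x$ be the maximizer. Since $m_K\ge m_K(y)$ on $x+\mathcal V$, the gradient is an inner normal of $x+\mathcal V$ at $y$. A round set has only one point with a given normal. Hence the gradient determines $x$, and with it the value $m_K(y)$. Keller [1991] used the same fact to locate the contact point of a microscope tip.

Now compare two values of $y_{t-1}$. If their envelopes have the same slope at $y$ but different heights, both gradients $\nabla m_K(y)$ must vanish. Thus, **wherever two envelopes are parallel and distinct, their slope is the slope of the policy.**

We show that such a pair of envelopes always exists, whatever the teacher does. This gives an *anchor*: a state $x$ such that $f$ is determined on $x+\mathcal V$. We then show that every visited state near an anchor is also an anchor.

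### 4.2 Identifiability

**Theorem 1.** *Suppose that two models satisfy Assumptions 1–4 and give the same law to $y_{0:T}$. Then they give the same laws to $\nu_t$, $\epsilon_t$ and $x_t$. Moreover, let $\mathcal C$ be a connected component of $X$ that contains $X_t$ for some $1\le t<T$. There is a constant vector $k$ such that*

$$g'=g+k\ \text{ on }\mathcal C,\qquad f'=f-k\ \text{ on }\mathcal C+\mathcal V.$$

*In particular, if $X$ is connected, the plant and the policy are determined wherever the teacher acts, up to a single constant.*

**Proof.** In Appendix C. $\square$

### 4.3 Stability and sample complexity

Under Assumption 5, the set of possible trajectories already determines the policy, and it does so stably.

**Theorem 2.** *Suppose that two models satisfy Assumptions 1–5 and that $X$ is connected. Then the oscillation of $f-f'$ on $Y$ is at most $C\,d_H(\mathcal T,\mathcal T')^c$.*

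**Proof.** In Appendix D. $\square$

**Corollary 3.** *Suppose that Assumptions 1–6 hold and that $X$ is connected. For $0<\delta\le1/2$, with probability at least $1-\delta$, Algorithm 1 returns a policy with*

$$\sup_{y\in Y}|\Pi(y)-f(y)|\le C\left(\frac{\log(N/\delta)}{N}\right)^{c},$$

*where $C$ and $c$ also depend on $\alpha$. A bound of the same form holds for the difference in expected cost between $\Pi$ and $f$, simultaneously for all 1-Lipschitz costs of the state and input sequences.*

**Proof.** In Appendix E. $\square$

### 4.4 Extensions to time-varying policies and unknown actuators

**Time-Varying Policies.** Let $u_t=f(t,y_t)$, with each $f(t,\cdot)$ satisfying Assumption 1. The proof of Theorem 1 applies at each time $1\le t<T$, with $X_t$ in place of $X$. It determines $g$ on $X_t$ and $f(t,\cdot)$ on $X_t+\mathcal V$, up to a constant $k_t$. If the plant is known, then $k_t=0$ and no label is needed.

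**Unknown Input Matrix.** Suppose that $f=B\pi$, where $B\in\mathbb R^{d\times n_u}$ is unknown and injective and $\pi$ is the policy. If $X$ is connected, Theorem 1 determines $B\pi$ up to a constant. Then $n_u+1$ labelled outputs with affinely independent inputs determine $B$, the constant, and hence $\pi$ on $Y$.

## 5 Examples

We show four ways in which identifiability fails when Assumption 4 is removed.

**No Noise.** If $\nu_t=0$, the outputs depend on $g$ and $f$ only through $g+f$.

**Gaussian Noise.** Let $d=1$, $g(x)=ax$ and $f(y)=-ay$, so that $y_{t+1}=\epsilon_t+\nu_{t+1}-a\nu_t$. Take centred Gaussian laws with $(a,\operatorname{Var}\nu,\operatorname{Var}\epsilon,\operatorname{Var}x_0)$ equal to $(1,3,5,8)$ or $(3,1,1,10)$. Both output processes have variance $11$, lag-one covariance $-3$, and no other correlations. Yet each policy destabilizes the other plant.

**Discrete Noise.** Let $d=1$ and $\nu_t=\pm1$, and suppose that $|x_t|\le1/2$ at all times. Then $x_t=\ell(y_t)$ for a Lipschitz function $\ell$. The plant $g(x)+x$ and the policy $f-\ell$ produce the same outputs as $g$ and $f$.

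**Triangular Noise.** Even a bounded density with convex support is not enough. Let $S=\{x\in\mathbb R^2:x\ge0,\ x[1]+x[2]\le1\}$, with centroid $\mu$. Let $x_0$ and $\mu-\nu_t$ be uniform on $S$, and let $\epsilon_t=0$. Take

$$g(x)=Px,\qquad f(y)=-P(y-\mu)^+,$$

where $P$ is either the identity or the coordinate swap, and the positive part is taken coordinatewise.

Suppose that $x_t$ is uniform on $\lambda S$ given the earlier outputs. Given also $y_t=y$, it is uniform on

$$\lambda S\cap(y-\mu+S)=(y-\mu)^++\tilde\lambda S,$$

where $\tilde\lambda$ depends only on $\lambda$ and $y$. Since $PS=S$, the next state is uniform on $\tilde\lambda S$ for both choices of $P$. By induction, the two models give the same law to the outputs for every horizon. Their policies do not differ by a constant.

## 6 Conclusion

A teacher who reacts to a noisy sensor reveals which part of the motion is due to the policy and which is due to the plant. Under our assumptions, one labelled input can therefore replace the model of the system.

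Our results require a noisy measurement of the full state, an additive input, and a teacher who uses the recorded measurement. The exponent $c$ is small and we have not optimized it. Sharp rates, efficient algorithms, box-shaped noise, partial observation and state-dependent input gains remain open.

## Appendix A: Geometric Preliminaries

Assumption 2 gives $|g(x)-g(\tilde x)|\ge|x-\tilde x|/R$, so $g$ is bi-Lipschitz.

By independence, $X_{t+1}$ is a continuous image of $X_t\times\mathcal V\times\mathcal E$. Hence each $X_t$ is compact, connected and contained in $\mathbb B(0,C)$. Two states at distance at most $1/R$ can produce the same output, and so receive the same input. By induction, each $X_t$ has diameter at least $c$. Consequently, for $x\in X_t$ and $s\le c$, some point of $X_t$ lies at distance exactly $s$ from $x$.

The outer ball in Assumption 4 gives

$$n\cdot(v(n)-v)\ge\frac{|v(n)-v|^2}{2b}\qquad(v\in\mathcal V).\tag{2}$$

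Thus $v(n)$ is the only point of $\mathcal V$ with outer normal $n$, and every boundary point has this form. Adding (2) for two directions gives $|v(n)-v(\tilde n)|\le b|n-\tilde n|$.

**Lemma 4.** *Let $v_0\in\mathcal V$, $p\ne0$ and $0<s\le1$. If $p\cdot(v-v_0)\le\kappa s$ for all $v\in\mathcal V\cap\mathbb B(v_0,s)$, then $|p|\,|v_0-v(p/|p|)|^2\le4R^2\kappa$.*

**Proof.** Take $v=v_0+\frac{s}{2R}(v(p/|p|)-v_0)$ and apply (2). $\square$

For a point $\bar x$ and $0<\rho\le1/R$, define

$$U_\rho=\{y:\mathbb B(y,\rho)\subset\bar x+\mathcal V\},\qquad O_\rho=\{x:(x+\mathcal V)\cap U_\rho\ne\emptyset\}.$$

The set $U_\rho$ is convex. The inner balls show that every point of $\bar x+\mathcal V$ is within $C\rho$ of $U_\rho$, and that $\mathbb B(\bar x,1/R)\subset O_\rho$.

**Lemma 5.** *Let $\rho\le r\le1/R$, let $n$ be a unit vector, and put $x^\dagger=\bar x+v(n)-v(-n)$. Then $|x^\dagger-\bar x|\ge2/R$. If $x\notin O_\rho$ and $x+\mathcal V$ meets $\mathbb B(\bar x+v(n),3r)$, then $|x-x^\dagger|\le C\sqrt r$.*

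**Proof.** The first claim follows from the inner ball. For the second, let $y=x+v$ be a point of the intersection and put $q=v(-n)-v$. By (2), $n\cdot q\le-|q|^2/(2R)$. The point $y+q/(2R^2)$ lies in $x+\mathcal V$, and its distance from $\bar x+v(n)-n/R$ is at most

$$3r+\left|\frac nR+\frac q{2R^2}\right|\le3r+\frac1R-\frac{|q|^2}{8R^3}.$$

Since this point is outside $U_\rho$, the distance exceeds $1/R-\rho$. Hence $|q|^2\le32R^3r$. Finally, $|x-x^\dagger|\le3r+|q|$. $\square$

## Appendix B: Existence of an Anchor

Here both models satisfy Assumptions 1–4, and $d_H(\mathcal T,\mathcal T')\le\eta$ for a sufficiently small $\eta>0$. Fix $1\le t<T$.

**Extreme outputs.** Fix a unit vector $\theta$, and let $\omega$ maximize $\theta\cdot y$ over $X_{t-1}+\mathcal V$. Then $x_-=\omega-v(\theta)$ lies in $X_{t-1}$. Put $z=g(x_-)+f(\omega)$. The values of $x_t$ compatible with $|y_{t-1}-\omega|\le s$ form the set

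$$K(s)=\{g(x)+f(y)+e:\ x\in X_{t-1},\ y\in(x+\mathcal V)\cap\mathbb B(\omega,s),\ e\in\mathcal E\}.$$

For such $x$ and $y$, we have $\theta\cdot(y-x)\ge\theta\cdot v(\theta)-s$. For $s\le1$, inequality (2) then gives $|x-x_-|\le C\sqrt s$. Therefore

$$|g(x)+f(y)-z|\le C\sqrt s,\qquad K(0)=z+\mathcal E,\qquad d_H(K(s),K(0))\le C\sqrt s.\tag{3}$$

Define $K'(s)$ with the same centre $\omega$. The maximum of $\theta\cdot y$ over $X'_{t-1}+\mathcal V'$ is at most $\theta\cdot\omega+\eta$. The same argument shows that the nonempty set $K'(\eta)$ is within Hausdorff distance $C\sqrt\eta$ of a translate $z'+\mathcal E'$.

Each point of $K(0)+\mathcal V$ is within $\eta$ of $K'(\eta)+\mathcal V'$. Each point of the latter set is within $\eta$ of $K(2\eta)+\mathcal V$. Hence

$$d_H(z+\mathcal E+\mathcal V,\ z'+\mathcal E'+\mathcal V')\le C\sqrt\eta.\tag{4}$$

**Matching.** Put $\Delta=f-f'+z'-z$. We say that $K$ is *matched into* $K'$ with error $\gamma$ if, for all $\phi\in\mathbb R^d$, $x\in K$ and $y\in x+\mathcal V$, there are $x'\in K'$ and $y'\in x'+\mathcal V'$ with

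$$|y'-y|\le\gamma,\qquad\phi\cdot g'(x')\ge\phi\cdot(g(x)+\Delta(y))-\gamma|\phi|.\tag{5}$$

Reverse matching is defined by exchanging the models and replacing $\Delta$ by $-\Delta$.

With error $C\sqrt\eta$, the set $K(s)$ is matched into $K'(s+\eta)$, the set $K'(s)$ is matched into $K(s+\eta)$, and $X$ and $X'$ are matched into each other. To see this, take a trajectory through $x$ and $y$ whose next process and measurement noises maximize $\phi\cdot(\epsilon+\nu)$. Choose an $\eta$-close trajectory of the other model, compare the next outputs in direction $\phi$, and use (4).

**Lemma 6.** *There are $x_*\in X_t$ and $a\in\mathbb R^d$ such that the oscillation of $f-f'$ on $x_*+\mathcal V$ and the distance $d_H(\mathcal V,\mathcal V'+a)$ are both at most $C\eta^{1/60}$.*

**Proof.** Put $\lambda=\eta^{1/60}$, so that the matching error is $C\lambda^{30}$.

*Step 1: two different heights.* Choose $x\in X_{t-1}$ with $|x-x_-|=\lambda^4$. By the inner ball, both $x$ and $x_-$ can produce the output $\omega-\lambda^4\theta$. Thus $K(\lambda^4)$ contains two translates of $\mathcal E$ whose translation vectors differ by at least $\lambda^4/R$. One of them is $K(0)+w$ with $|w|\ge\lambda^4/(2R)$.

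Put $\bar\phi=Jw/|Jw|$ and $M_\phi(s)=\max_{K(s)}\phi\cdot g$. If $|\phi-\bar\phi|\le1/(2R^2)$, Assumptions 1 and 2 give $\phi\cdot(g(x+w)-g(x))\ge|w|/(2R)$ for every $x$. Hence

$$M_\phi(\lambda^4)\ge M_\phi(0)+c\lambda^4.\tag{6}$$

*Step 2: nearby maximizers.* Let $x_*\in K(0)$ maximize $|g(x)+\Lambda\bar\phi|$, and put $\phi_0=\bar\phi+g(x_*)/\Lambda$. Here $\Lambda\le C$ is chosen large enough that $|\phi_0-\bar\phi|\le1/(4R^2)$. Expanding the square gives

$$\phi_0\cdot(g(x_*)-g(x))\ge\frac{|g(x_*)-g(x)|^2}{2\Lambda}\qquad(x\in K(0)).\tag{7}$$

Fix $\phi\in\mathbb B(\phi_0,\lambda)$. Then (6) holds, and (7) implies

$$M_\phi(0)\le\phi\cdot g(x_*)+C\lambda^2.\tag{8}$$

Let $s\le2\lambda^4$. By (3), any maximizer of $\phi\cdot g$ on $K(s)$ is within $C\lambda^2$ of some $x\in K(0)$. The vector $q=g(x_*)-g(x)$ satisfies $\phi\cdot q\le C\lambda^2$, so (7) gives $|q|^2/(2\Lambda)\le C\lambda^2+\lambda|q|$. Every such maximizer is therefore within $C\lambda$ of $x_*$.

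Put $s_1=0$. Since $M_\phi$ is bounded and nondecreasing, there is $s_2\in[\lambda^4,2\lambda^4]$ with $M_\phi(s_2+2\eta)-M_\phi(s_2)\le C\eta/\lambda^4$. Together with (3), this gives $M_\phi(s_i+2\eta)\le M_\phi(s_i)+C\lambda^{30}$ for $i=1,2$. Write $D=\phi\cdot\Delta$. Reverse matching yields

$$\phi\cdot g'(x')\le M_\phi(s_i)+D(y')+C\lambda^{30}\qquad(x'\in K'(s_i+\eta),\ y'\in x'+\mathcal V').\tag{9}$$

Let $x_i$ attain $M_\phi(s_i)$. Let $U$ be the set $U_\rho$ for $\bar x=x_*$ and $\rho=C\lambda$. We take this constant large enough that $\mathbb B(y,\lambda)\subset x_i+\mathcal V$ for all $y\in U$, both $i$, and all $\phi\in\mathbb B(\phi_0,\lambda)$.

*Step 3: the policies have nearly the same slope.* Since $D$ is only Lipschitz, we use its sup-convolution [Crandall et al., 1992],

$$D^\tau(y)=\max_{\hat y}\Big\{D(\hat y)-\frac{|\hat y-y|^2}{2\tau}\Big\},\qquad\tau=\lambda^{10}.$$

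This function is Lipschitz and is within $C\tau$ of $D$. Let $y\in U$ be a point of differentiability and $\hat y$ a maximizer. The gradient is $p=(\hat y-y)/\tau$. It satisfies $|p|\le C$ and

$$D(\hat y+h)\le D(\hat y)+p\cdot h+|h|^2/(2\tau)\qquad\text{for all }h.\tag{10}$$

Since $\hat y\in x_i+\mathcal V$, matching gives $x'_i\in K'(s_i+\eta)$ and $v_i\in\mathcal V'$ with

$$|x'_i+v_i-\hat y|\le C\lambda^{30},\qquad\phi\cdot g'(x'_i)\ge M_\phi(s_i)+D(\hat y)-C\lambda^{30}.$$

Comparing with (9) has two consequences.

First, $\phi\cdot g'(x'_i)$ is within $C\lambda^{30}$ of $M_\phi(s_i)+D(\hat y)$. By (6), $|x'_1-x'_2|\ge c\lambda^4$, and hence $|v_1-v_2|\ge c\lambda^4$.

Second, $D(x'_i+v)\ge D(\hat y)-C\lambda^{30}$ for all $v\in\mathcal V'$. By (10),

$$-p\cdot(v-v_i)\le C\lambda^{30}\qquad(v\in\mathcal V'\cap\mathbb B(v_i,\lambda^{20})).$$

If $p\ne0$, Lemma 4 gives $|p|\,|v_i-v'(-p/|p|)|^2\le C\lambda^{10}$ for both $i$. Thus $|p|\,|v_1-v_2|^2\le C\lambda^{10}$, and so $|p|\le C\lambda^2$.

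This bound holds almost everywhere on the convex body $U$. Hence $\phi\cdot\Delta$ has oscillation at most $C\lambda^2$ on $U$, for every $\phi\in\mathbb B(\phi_0,\lambda)$. It follows that $\Delta$ has oscillation at most $C\lambda$ on $U$, and by Lipschitz continuity also on $x_*+\mathcal V$.

*Step 4: the noise supports nearly agree.* For $y\in U$, match $(x_*,y)$ in direction $\phi_0$ to obtain $x'\in K'(\eta)$. Put $q=g'(x')-\Delta(y)-g(x_*)$. Then $\phi_0\cdot q\ge-C\lambda^{30}$. By (8) and (9), $\phi\cdot q\le C\lambda^2$ for all $\phi\in\mathbb B(\phi_0,\lambda)$. Hence $|q|\le C\lambda$.

By Step 3, and since $g'$ is bi-Lipschitz, the points $x'$ obtained from all $y\in U$ lie within $C\lambda$ of one another. Therefore $\mathcal V\subset\mathcal V'+a+\mathbb B(0,C\lambda)$ for some $a$. Exchanging the models gives $\mathcal V'\subset\mathcal V+\tilde a+\mathbb B(0,C\lambda)$ for some $\tilde a$. Since $\mathcal V$ is compact, the two inclusions force $|a+\tilde a|\le C\lambda$. This proves the Hausdorff bound. $\square$

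## Appendix C: Proof of Theorem 1

Fix $1\le t<T$ with $X_t\subset\mathcal C$.

*Step 1: removing the additive noise.* For $j<T$, write $y_{j+1}=\zeta_j+\xi_j$, where $\zeta_j=g(x_j)+f(y_j)$ and $\xi_j=\epsilon_j+\nu_{j+1}$. The variable $\xi_j$ is independent of $(y_j,\zeta_j)$.

The output $\omega$ of Appendix B is extreme in both models. Condition on $|y_{t-1}-\omega|\le s$, an event of positive probability, and let $s\to0$. By (3), the law of $y_t$ converges to that of $z+\xi$ in the first model, and to that of a translate of $\xi'$ in the second. Both noises have mean zero, so $\xi$ and $\xi'$ have the same law.

The characteristic function of a bounded variable is analytic, and hence nonzero on a dense set. Dividing by it shows that $(y_j,\zeta_j)$ has the same law in both models. Comparing supports and taking the union over $j<T$, we obtain for every $y$

$$g(F_y)+f(y)=g'(F'_y)+f'(y),\tag{11}$$

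where $F_y=X\cap(y-\mathcal V)$ and $F'_y=X'\cap(y-\mathcal V')$.

*Step 2: a first anchor.* Let $\eta\to0$ in Lemma 6. By compactness, $\mathcal V=\mathcal V'+a$ for some $a$, and $f-f'$ equals a constant $k$ on $x_*+\mathcal V$ for some $x_*\in X_t$. Replace

$$(X',\mathcal V',g',f')\quad\text{by}\quad(X'-a,\ \mathcal V,\ g'(\cdot+a)-k,\ f'+k).$$

This preserves (11). Put $\Delta=f-f'$, and call $\bar x\in X$ an anchor if $\Delta=0$ on $\bar x+\mathcal V$. The set of anchors is closed and contains $x_*$.

*Step 3: the plants agree around an anchor.* Let $\bar x$ be an anchor. Let $O=\bigcup_\rho O_\rho$ be the set of $x$ for which $x+\mathcal V$ meets the interior of $\bar x+\mathcal V$. We claim that $X\cap O=X'\cap O$ and that $g=g'$ on this set.

Let $x\in X\cap O$. By (11), $g(x)=g'(x')$ for some $x'\in X'$. Since both plants are injective, (11) also gives

$$(x+\mathcal V)\cap(\bar x+\mathcal V)=(x'+\mathcal V)\cap(\bar x+\mathcal V).$$

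If $x=\bar x$, then $\bar x+\mathcal V\subset x'+\mathcal V$, so $x'=x$. Otherwise, the interior of $\bar x+\mathcal V$ contains a boundary point $y$ of $x+\mathcal V$. The convex sets $x+\mathcal V$ and $x'+\mathcal V$ coincide near $y$, so they share an outer normal $n$ there. Then $x+v(n)=y=x'+v(n)$, and again $x'=x$. Exchanging the models completes the claim.

*Step 4: the anchors are open in $X$.* Suppose that non-anchors $x^m\in X$ converge to an anchor $\bar x$. Choose $y^m\in x^m+\mathcal V$ with $\Delta_m=\Delta(y^m)\ne0$. These points lie outside $\bar x+\mathcal V$. Along a subsequence they converge to a boundary point $\bar x+v(n)$, and $\Delta_m\to0$. By Lemma 5, the points of $F_{y^m}\setminus O$ and $F'_{y^m}\setminus O$ converge uniformly to $x^\dagger\ne\bar x$.

By Step 3, we can define

$$S_m=g(F_{y^m}\cap O)=g'(F'_{y^m}\cap O).$$

This bounded set contains $g(x^m)$ for large $m$. Consider the maximal interval of integers $j$ containing $0$ on which $g(x^m)+j\Delta_m\in S_m$. Let $p_-$ and $p_+$ be the first and last points of this progression.

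By (11), $p_++\Delta_m$ lies in $g'(F'_{y^m})$ but not in $S_m$. Its preimage under $g'$ thus tends to $x^\dagger$. Since $g'$ is bi-Lipschitz, so does the preimage of $p_+$. At that preimage $g=g'$, so $p_+\to g(x^\dagger)$. Similarly, $p_--\Delta_m$ lies in $g(F_{y^m})\setminus S_m$, so $p_-\to g(x^\dagger)$.

The point $g(x^m)$ lies on the segment from $p_-$ to $p_+$. Hence $g(\bar x)=g(x^\dagger)$, contradicting injectivity.

*Step 5: conclusion.* The anchors are open and closed in $X$, so they include all of $\mathcal C$. After the normalization, $f=f'$ on $\mathcal C+\mathcal V$ and $g=g'$ on $\mathcal C$.

Apply the map $(y,\zeta)\mapsto y-g'^{-1}(\zeta-f(y))$ to $(y_t,\zeta_t)$. It returns $\nu_t$ in the first model and $\nu'_t+a$ in the second. These variables have the same law, so the zero means give $a=0$. Dividing the characteristic functions of $\xi$ and of each $y_j$ by that of $\nu$ identifies the laws of $\epsilon$ and $x_j$. Undoing the shift by $k$ proves the theorem. $\square$

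## Appendix D: Proof of Theorem 2

It suffices to treat $d_H(\mathcal T,\mathcal T')\le\eta$ for small $\eta>0$. Apply Lemma 6 with $t=1$. Let $\Delta$ be as in Appendix B, and let $k$ be one of its values on $x_*+\mathcal V$. Replace

$$(X',\mathcal V',g',\Delta)\quad\text{by}\quad(X'-a,\ \mathcal V,\ g'(\cdot+a)-k,\ \Delta-k).$$

The sets $X$ and $X'$ are now matched into each other with error $\gamma_0=C\eta^{1/60}$. Call $\bar x\in X$ a *$\gamma$-anchor* if $|\Delta|\le\gamma$ on $\bar x+\mathcal V$. Then $x_*$ is a $\gamma_0$-anchor.

**Lemma 7.** *There is a constant $r>0$, depending only on $R,d,T$, with the following property. If $\gamma\ge\gamma_0$ is sufficiently small and $\bar x$ is a $\gamma$-anchor, then every point of $X\cap\mathbb B(\bar x,r)$ is a $C\gamma^{1/16}$-anchor.*

Since $X$ is connected and bounded, each of its points is joined to $x_*$ by a chain in $X$ with at most $(C/r)^d$ steps of length at most $r$. Applying Lemma 7 along this chain gives $|\Delta|\le C\eta^c$ on $Y$, which is Theorem 2.

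**Proof of Lemma 7.** For a point $x$ and a unit vector $n$, put $\phi_{x,n}=-Dg(x)^{-\top}n$, so that $|\phi_{x,n}|\le R$. Whenever $x+v(n)+h\in\tilde x+\mathcal V$, we have

$$\phi_{x,n}\cdot(g(\tilde x)-g(x))\le-n\cdot h+\frac{|h|^2}{2b}-\frac{|\tilde x-x|^2}{8b}.\tag{12}$$

Indeed, $\tilde x-x=h+q$, where $q=v(n)-v$ for some $v\in\mathcal V$. By Assumption 5, the left side is at most $-n\cdot(h+q)+|h+q|^2/(8b)$. Now use (2) and $|q|^2\ge|h+q|^2/2-|h|^2$. The corresponding inequality holds for $g'$.

Put $\rho=\gamma^{1/8}$, and define $U_\rho$ and $O_\rho$ from $\bar x$.

*Step 1: the plants nearly agree on $O_\rho$.* We claim that every $x\in(X\cup X')\cap O_\rho$ satisfies

$$\operatorname{dist}(x,X)+\operatorname{dist}(x,X')+|g(x)-g'(x)|\le C\rho.\tag{13}$$

First let $|x-\bar x|>\rho$. The argument is symmetric in the models, so assume $x\in X$. For the unit vector $e$ pointing from $x$ to $\bar x$, the point $\bar x+v(e)-\rho e$ lies in $U_\rho$ but not in $x+\mathcal V$. The convex set $U_\rho$ also meets $x+\mathcal V$, so it contains a boundary point $x+v(n_0)$.

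Let $n$ be any unit vector with $|n-n_0|\le\rho/(2R)$. Put $y=x+v(n)\in U_{\rho/2}$ and $\phi=\phi_{x,n}$. Matching gives $x'\in X'$ and $v_0\in\mathcal V$ with

$$|x'+v_0-y|\le\gamma,\qquad\phi\cdot g'(x')\ge\phi\cdot g(x)-C\gamma.$$

For $v\in\mathcal V\cap\mathbb B(v_0,\sqrt\gamma)$, the point $x'+v$ lies in $\bar x+\mathcal V$. Match $(x',x'+v)$ back into $X$. The resulting output is $y+h$, with $|h-(v-v_0)|\le2\gamma$. By (12),

$$\phi\cdot g(x)-C\gamma\le\phi\cdot g'(x')\le\phi\cdot g(x)-n\cdot(v-v_0)+C\gamma.$$

Lemma 4 gives $|v_0-v(n)|\le C\gamma^{1/4}$, and hence $|x'-x|\le C\rho^2$. Taking $v=v_0$ then gives

$$|n\cdot Dg(x)^{-1}(g'(x)-g(x))|\le C\rho^2.$$

This holds for all unit vectors within $\rho/(2R)$ of $n_0$. Thus $|g'(x)-g(x)|\le C\rho$, proving (13) in this case.

If $|x-\bar x|\le\rho$, apply the previous case to a point of $X$ at distance $2\rho$ from $\bar x$ and use Lipschitz continuity.

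*Step 2: directions that avoid the remaining states.* Let $x^0\in X\cap\mathbb B(\bar x,r)$ and $y^0\in x^0+\mathcal V$. We must bound $\Delta(y^0)$, so we may assume $y^0\notin\bar x+\mathcal V$. Then $y^0$ is within $r$ of a boundary point $\bar y=\bar x+v(n)$. We will choose $r\le1/R$ below and then take $\gamma$ small relative to $r$. The constants in this step do not depend on $r$.

Call $x\in(X\cup X')\setminus O_\rho$ *bad* if $x+\mathcal V$ meets $\mathbb B(\bar y,2r)$. By Lemma 5, all bad points are within $C\sqrt r$ of $x^\dagger$. We claim that there is a ball $\Phi\subset\mathbb B(0,C)$ of radius $c$ such that

$$\max\{\phi\cdot g(x),\ \phi\cdot g'(x)\}\le\phi\cdot g(x^0)-c\qquad(\phi\in\Phi,\ x\text{ bad}).\tag{14}$$

This is vacuous if there are no bad points. Suppose that $X$ contains one. Put $\phi_1=\phi_{x^\dagger,-n}$, and note that $\bar y=x^\dagger+v(-n)$. By (12) with $h=0$,

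$$\phi_1\cdot g(x^\dagger)\ge\phi_1\cdot g(\bar x)+1/(2R^3).$$

We have $|\Delta|\le Cr$ on $\mathbb B(\bar y,2r)$. Matching the bad point in direction $\phi_1$ gives $x'\in X'$ such that $x'+\mathcal V$ meets $\mathbb B(\bar y,3r)$ and

$$\phi_1\cdot g'(x')\ge\phi_1\cdot g(x^\dagger)-C\sqrt r.$$

Then $|x'-x^\dagger|\le Cr^{1/4}$. This follows from Lemma 5 if $x'\notin O_\rho$, and from (12) and (13) otherwise. Hence $\phi_1\cdot g'(x^\dagger)\ge\phi_1\cdot g(x^\dagger)-Cr^{1/4}$.

At every bad point, both $\phi_1\cdot g$ and $\phi_1\cdot g'$ are therefore at least

$$\phi_1\cdot g(x^0)+1/(2R^3)-Cr^{1/4}.$$

Fix $r$ so that $Cr^{1/4}\le1/(4R^3)$. Then (14) holds on a ball around $-\phi_1$. If only $X'$ contains bad points, exchange the models and use $|g(x^0)-g'(x^0)|\le C\rho$, which follows from (13).

*Step 3: iteration.* Fix $\phi\in\Phi$, and suppose that $\phi\cdot\Delta(y^0)\ge A\sqrt\rho$ for a large constant $A$. We construct pairs $x^j\in X$, $y^j\in x^j+\mathcal V$ for $j\le\rho^{-1/2}$ such that

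$$|y^{j+1}-y^j|\le C\rho,\qquad\phi\cdot g(x^{j+1})\ge\phi\cdot g(x^j)+A\sqrt\rho/2.$$

Given the pairs up to index $j$, we have $|y^j-y^0|\le C\sqrt\rho$, and so $\phi\cdot\Delta(y^j)\ge(A-C)\sqrt\rho$. Match $(x^j,y^j)$ in direction $\phi$ to obtain $(x',y')$. Then $y'\in\mathbb B(\bar y,2r)$ and $\phi\cdot g'(x')\ge\phi\cdot g(x^0)$. By (14), $x'$ is not bad, so $x'\in O_\rho$.

By (13), there is $x^{j+1}\in X$ with $|x^{j+1}-x'|\le C\rho$ and $|g(x^{j+1})-g'(x')|\le C\rho$. Setting $y^{j+1}=y'+x^{j+1}-x'$ completes the induction.

Over $\lfloor\rho^{-1/2}\rfloor$ steps, $\phi\cdot g$ increases by at least $A/4$. It is bounded by $C$ on $X$, so $A\le C$.

For the opposite sign, exchange the models. Start from a point of $X'$ within $C\rho$ of $x^0$, and translate $y^0$ by the same amount. We conclude that $|\phi\cdot\Delta(y^0)|\le C\sqrt\rho$ for all $\phi\in\Phi$. Since $\Phi$ has radius $c$, we obtain $|\Delta(y^0)|\le C\sqrt\rho=C\gamma^{1/16}$. $\square$

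## Appendix E: Proof of Corollary 3

A demonstration is a $C$-Lipschitz function of $2T+2$ independent variables. By Assumption 6, each ball of radius $\eta/2\le1$ centred in $\mathcal T$ has probability at least $c\eta^\beta$, where $\beta=(2T+2)\alpha$. At most $C\eta^{-d(T+1)}$ such balls cover $\mathcal T$. By a union bound, with probability at least $1-\delta$,

$$d_H(\mathcal T,\mathcal D)\le\eta_N=C\left(\frac{\log(N/\delta)}N\right)^{1/\beta}.$$

The true model is a candidate in line 2 of Algorithm 1. The selected model thus satisfies $d_H(\mathcal T,\mathcal T')\le2\eta_N+1/N$. Since $\Pi(y^\circ)=f(y^\circ)$, Theorem 2 gives the stated bound on $\varepsilon=\sup_Y|\Pi-f|$.

Finally, run $\Pi$ and $f$ on the true plant with the same initial state and noises. Denote the states and inputs under $\Pi$ by $\hat x_t$ and $\hat u_t$. The policy $\Pi$ is $R$-Lipschitz and the teacher's outputs lie in $Y$ for $t<T$. Hence

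$$|\hat u_t-u_t|\le R|\hat x_t-x_t|+\varepsilon,\qquad|\hat x_{t+1}-x_{t+1}|\le2R|\hat x_t-x_t|+\varepsilon.$$

The two state and input sequences differ by at most $C\varepsilon$, which proves the bound on the costs. $\square$
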